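# Critical Curvatures for Hyperbolic Representations of Random Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a random hierarchy can be represented in a hyperbolic space whose curvature is fixed in advance. Take $R$ generations of a Galton–Watson tree with mean offspring $m$, maximal offspring $\Delta>m$ and edge length $\lambda$, and embed it in $\mathbb H^k_\kappa$ without stretching any edge. The least distortion has five regimes in $h=(k-1)\lambda\sqrt\kappa$. It is exponential in $R$ for $h<\log m$, of order $R^{(1-h/\log\Delta)/k}$ for $\log m<h<\log\Delta$, of order $\sqrt{\log R}$ at $h=\log\Delta$, and bounded for $h>\log\Delta$. At $h=\log m$ the polynomial exponent jumps to $\max\{1/2,(1-\log m/\log\Delta)/(k-1)\}$. Our bounds match up to a logarithmic power at this last point and up to constants elsewhere. At both critical curvatures, volume comparison gives the wrong order. In particular, the complete $m$-ary tree at $h=\log m$ fits with bounded density, yet its least distortion is $\Theta(\sqrt R)$.

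## 1 Introduction

Hyperbolic space is used to represent hierarchies because its balls, like those of a tree, grow exponentially. A faithful representation lets a readout with small Lipschitz constant realize any target that is smooth on the tree. The constructions of Sarkar (2011) and De Sa et al. (2018) give such representations once the curvature is large enough.

Rawal and Vishwanath (2026) study this requirement for Galton–Watson hierarchies. They obtain distortion $1+\epsilon$ when $\lambda\sqrt\kappa\ge C_k\log\Delta/\epsilon$, and their packing converse says that bounded distortion needs $(k-1)\lambda\sqrt\kappa\ge\log m$. The first condition involves the *maximal* branching and the second the *mean*. We ask which of the two the curvature has to pay for, and what is lost by paying less.

**Contributions.** Put $h=(k-1)\lambda\sqrt\kappa$ and $\theta=1-\log m/\log\Delta$.

- **Phase diagram.** The mean separates exponential from polynomial distortion, and the maximum separates unbounded from bounded distortion (Theorem 9):

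| Curvature | Order of the least distortion |
|---|---|
| $h<\log m$ | $e^{(\log m-h)R/k}$ |
| $h=\log m$ | $R^{\max\{1/2,\ \theta/(k-1)\}}$, within a factor $\log^3R$ |
| $\log m<h<\log\Delta$ | $R^{(1-h/\log\Delta)/k}$ |
| $h=\log\Delta$ | $\sqrt{\log R}$ |
| $h>\log\Delta$ | $1$, with constant $\asymp(h-\log\Delta)^{-1/2}$ as $h\downarrow\log\Delta$ |

- **A lower bound beyond volume.** Separating siblings costs progress toward the boundary of hyperbolic space. At a critical curvature this cost determines the distortion (Theorem 5).
- **Matching constructions.** Two embedding theorems for deterministic trees attain the lower bounds with no logarithmic loss (Theorems 6 and 7).

**Organization.** Section 2 fixes the model. Section 3 proves the lower bounds. Section 4 states the embedding theorems and derives the phase diagram. Section 5 discusses earlier work. Appendix A contains the branching-process estimates, and Appendix B the constructions.

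## 2 Model and Setup

Let $T$ be a finite tree with root $o$ and graph distance $d_T$. Write $|v|$ for the depth of $v$, $v^j$ for its $j$-th ancestor, $v^-=v^1$ for its parent, and $u\wedge v$ for the lowest common ancestor. We write $u\succeq v$ if $u$ lies in the subtree of $v$. Let $Z_j(v)$ count the descendants $j$ generations below $v$, and let $Z_j=Z_j(o)$.

**Definition 1 (Distortion at fixed curvature).** Let $\mathbb H^k_\kappa$ be hyperbolic space of dimension $k\ge2$ and curvature $-\kappa$. We let $\mathsf D(T)$ be the infimum of the $D\ge1$ for which some $\phi:T\to\mathbb H^k_\kappa$ satisfies
$$\lambda d_T(u,v)/D\le d_{\mathbb H}(\phi(u),\phi(v))\le\lambda d_T(u,v)\qquad\text{for all }u,v.$$

The upper inequality fixes the scale. Without it, stretching the edges would simulate any curvature.

**Remark on Lipschitz readouts.** The lower inequality holds exactly when, for every $L$, each target $T\to[-1,1]$ that is $L$-Lipschitz for $\lambda d_T$ has a $DL$-Lipschitz readout. One direction is McShane's extension theorem. For the other, use multiples of $d_T(u,\cdot)$ as targets.

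**Conventions.** We rescale to curvature $-1$ and put
$$d=k-1,\qquad \tau=\lambda\sqrt\kappa,\qquad h=d\tau .$$
Edges now have length at most $\tau$. Constants $c,C$, and those in $\asymp$, may depend on $k$, on $\tau$ (locally uniformly), and on parameters declared fixed. In almost sure statements they may also depend on the infinite tree. They never depend on $R$.

We use the half-space model $\mathbb R^d\times(0,\infty)$, in which
$$\cosh d_{\mathbb H}\big((x,y),(x',y')\big)=\cosh\log\frac y{y'}+\frac{|x-x'|^2}{2yy'}.\tag{1}$$

**Definition 2 (Lag).** If $\phi(v)=(x_v,y_v)$, the *lag* of $v\ne o$ is $\ell_v=\tau+\log(y_v/y_{v^-})$.

Thus a vertical downward edge of full length has lag zero.

**Lemma 3 (Lag and sideways motion).**

(a) If the edge into $v$ has length at most $\tau$, then $0\le\ell_v\le2\tau$ and $|x_v-x_{v^-}|\le Cy_v\sqrt{\ell_v}$.

(b) Let $c_0^2=\sinh(\tau/2)$. If $0\le\ell_v\le\tau/2$ and $|x_v-x_{v^-}|\le c_0y_v\sqrt{\ell_v}$, then that edge has length at most $\tau-\ell_v/2$.

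(c) Suppose all lags lie in $[0,\tau/2]$, and $|x_u-x_v|\ge y_{u\wedge v}/N$ for all incomparable $u,v$, where $N\ge1$. Then $d_{\mathbb H}(\phi(u),\phi(v))\ge\frac\tau2d_T(u,v)-\log(2N^2)$ for all $u,v$.

*Proof.* Apply (1). For (a), use $\cosh\tau-\cosh(\tau-\ell)\le\ell\sinh\tau$. For (b), use $\cosh(\tau-\ell/2)-\cosh(\tau-\ell)\ge c_0^2\ell/2$. In (c), comparable vertices are separated by their heights. For incomparable ones, use $y_{u\wedge v}^2/(y_uy_v)\ge e^{\tau d_T(u,v)/2}$. ∎

## 3 Distortion Lower Bounds

Throughout this section, $\phi$ is an embedding with distortion $D$. We first record the usual volume argument.

**Lemma 4 (Volume bound).** Every unit ball contains at most $CD^k$ image points, and $Z_j(v)\le CD^ke^{hj}$.

*Proof.* The balls of radius $\tau/(2D)$ about the images are disjoint, and a ball of radius $\tau(j+1)$ has volume at most $Ce^{hj}$. ∎

This says nothing about a tree that grows like $e^{hj}$. The next theorem covers that case.

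**Theorem 5 (Lag bound).** Let $n\ge n_0(k,\tau)$ and $A\ge1/n$. Suppose a random descending path $o=V_0,\dots,V_n$ satisfies
$$\sum_v\Pr[V_b=v]^2\le A^{-1}e^{-hb}\qquad(n/2\le b\le n).$$

1. Then $D\ge c\min\{A^{1/d},\,n/\log n\}$.
2. If also $Z_a\le Be^{ha}$ for all $a\le n$, where $1\le B\le n$, then $D\ge c\min\{(A/B)^{1/d}\sqrt n,\,n/\log n\}$.

*Proof.* Assume $D\le c_1n/\log n$ with $c_1$ small, and normalize $\phi(o)=(0,1)$. Write $x_i,y_i,\ell_i$ for the data of $V_i$, and put $\Lambda_{a,b}=\sum_{a<i\le b}\ell_i$. By Cauchy–Schwarz, for $n/2\le b\le n$ and any set $S$,
$$\Pr[V_b\in S]^2\le|S|A^{-1}e^{-hb}.\tag{2}$$

**The total lag is logarithmic.** Consider a depth-$n$ vertex with total lag in $[s,s+1)$, where $s\le2\tau n$. It has $y\asymp e^{s-\tau n}$, and (1) gives $|x|^2\le2y\cosh(\tau n)$. Hence $|x|/y\le Ce^{\tau n-s/2}$.

This region is covered by $Ce^{hn-ds/2}$ unit balls. Sum over $s$ and apply Lemma 4 and (2). For a large constant $C_1$ we obtain $\Pr[\Lambda_{0,n}>C_1\log n]\le1/8$.

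**Most vertices are separated horizontally.** Call a vertex *steady* if, for every $i$, the last $i$ lags on the path to it sum to at most $\tau i/D$. Each time $b$ at which $V_b$ is unsteady ends an interval $(a,b]$ with $\Lambda_{a,b}>\tau(b-a)/D$.

Choosing such intervals greedily from the last time backward covers the unsteady times by disjoint intervals. So there are at most $D\Lambda_{0,n}/\tau$ unsteady times. When $\Lambda_{0,n}\le C_1\log n$, this is at most $n/16$. We can therefore fix $b\in[n/2,n]$ with $\Pr[V_b\text{ steady}]\ge3/4$.

Let $u,v$ be steady, of depth $b$, and at tree distance $2i>0$. Put $t=\tau i/D$. Their log-heights differ by at most $t$, while their distance is at least $2t$. Since $\cosh2t-\cosh t\ge3t^2/2$, formula (1) gives
$$|x_u-x_v|\ge\tau\sqrt{y_uy_v}/D.\tag{3}$$

**Sideways motion is square-summable.** For $a<b$, define
$$U_a=e^{\Lambda_{a,b}/4-\tau(b-a)}\,|x_b-x_a|/y_b .$$
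We have $y_i/y_b=e^{\tau(b-i)-\Lambda_{i,b}}$ and $\Lambda_{a,i}\le2\tau(i-a)$. Lemma 3(a) then yields
$$U_a\le C\sum_{a<i\le b}e^{-\tau(i-a)/2}z_i,\qquad z_i=e^{-3\Lambda_{i,b}/4}\sqrt{\ell_i}.$$
Comparison with an integral gives $\sum_iz_i^2\le e^{3\tau}\int_0^\infty e^{-3s/2}\,ds$. By Young's convolution inequality, on every path,
$$\sum_{a<b}U_a^2\le C.\tag{4}$$

**Counting.** Suppose $a\le n/4$ and $\Pr[U_a\le q]\ge3/4$. Let $S$ be the set of steady depth-$b$ vertices with $U_a\le q$. Then $\Pr[V_b\in S]\ge1/2$, so $|S|\ge Ae^{hb}/4$ by (2).

Fix a depth-$a$ ancestor and an integer $0\le s\le2\tau n$. The members of $S$ below that ancestor with $\Lambda_{a,b}\in[s,s+1)$ have heights comparable to a common value $y$. They lie over a Euclidean ball of radius $Cqe^{\tau(b-a)-s/4}y$. By (3), there are at most $C+C(Dq)^de^{h(b-a)-ds/4}$ of them. Summing over $s$ and over ancestors gives
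$$A\le CZ_ae^{-ha}\big(ne^{-hn/4}+(Dq)^d\big).$$

For item 1, take $a=0$ and $q=C$. For item 2, (4) provides an $a\le n/4$ with $\mathbb EU_a^2\le C/n$, so we may take $q=C/\sqrt n$. In both cases the exponentially small term is negligible. ∎

## 4 Hyperbolic Achievability and Optimality

The volume bound is attained whenever the crowding is concentrated around one radius $L$.

**Theorem 6 (Attaining the volume bound).** Fix $\gamma>0$. Let $T$ have depth at most $R$, let $K\ge\max\{2,R^\gamma\}$, and let $L\ge0$ be an integer. If
$$Z_j(v)\le Ke^{hj-\gamma|j-L|}\qquad\text{for all }v\text{ and all }j\ge0,$$
then $\mathsf D(T)\le CK^{1/k}$.

The proof (Appendix B.2) assigns substantial lag only to very heavy and very light subtrees. It then spends that lag on spreading vertices in all $k$ dimensions.

**Theorem 7 (Attaining the lag bound).** Fix $A\ge1$, and let $0<\epsilon\le1$. Suppose $w:T\to[1,A]$ satisfies
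$$\sum_{u^-=v}w(u)\le e^{h-\epsilon}w(v)\qquad\text{for all }v.$$
Then $\mathsf D(T)\le C\epsilon^{-1/2}$.

The proof (Appendix B.3) uses nested boxes and pushes vertices away from the walls of their ancestors' boxes. The pushes cost more lag than $\epsilon$ on some paths, so the boxes are cut according to a measure that accounts for this cost in advance.

**Theorem 8 (Complete trees).** Let $T$ be the complete $m$-ary tree of depth $R\ge1$, with $m\ge2$ fixed. If $h<\log m$, then $\mathsf D(T)\asymp e^{(\log m-h)R/k}$. Uniformly for $0\le h-\log m\le1$,
$$\mathsf D(T)\asymp\min\{R,\ (h-\log m)^{-1}\}^{1/2}.$$

*Proof.* For $h<\log m$, combine Lemma 4 with Theorem 6, taking $L=R$.

Now let $\epsilon_0=h-\log m\in[0,1]$. For the lower bound, apply Theorem 5(2) to the uniform path of length $n=\lfloor\min\{R,1/\epsilon_0\}\rfloor$, with $A=1/e$ and $B=1$. If $n$ is bounded, use $D\ge1$ instead.

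For the upper bound, apply Theorem 7. If $\epsilon_0\ge1/R$, take $w\equiv1$ and $\epsilon=\epsilon_0$. Otherwise take $w(v)=e^{1-|v|/R}$ and $\epsilon=1/R$. ∎

**Theorem 9 (Galton–Watson trees).** Fix a bounded, non-constant offspring law with mean $m>1$ and maximal value $\Delta$. Put $\theta=1-\log m/\log\Delta$ and $\alpha=\max\{1/2,\theta/(k-1)\}$. Let $T_R$ consist of generations $0,\dots,R$. Almost surely on survival, the following hold for all large $R$.

1. If $h<\log m$, then $\mathsf D(T_R)\asymp e^{(\log m-h)R/k}$.
2. If $h=\log m$, then $cR^\alpha\le\mathsf D(T_R)\le CR^\alpha(\log R)^{1+2/(k-1)}$.
3. If $\log m<h<\log\Delta$, then $\mathsf D(T_R)\asymp R^{(1-h/\log\Delta)/k}$.
4. Uniformly for $0\le h-\log\Delta\le1$, we have $\mathsf D(T_R)\asymp\min\{\log R,(h-\log\Delta)^{-1}\}^{1/2}$.
5. If $h>\log\Delta$, then $\mathsf D(T_R)\le C$.

*Proof.* Lemma 10 in Appendix A gives
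$$Z_n\asymp m^n,\qquad Z_j(v)\le C(1+|v|)^\theta m^j.\tag{5}$$
It also shows that $T_R$ contains a complete $\Delta$-ary subtree of depth $L_R=\log_\Delta R-O(1)$, rooted at depth $\lfloor R/2\rfloor$.

**Item 1.** The lower bound is Lemma 4 at the root. In $T_R$, the count $Z_j(v)$ vanishes unless $|v|\le R-j$. By (5), Theorem 6 therefore applies with $L=R$, $K=Ce^{(\log m-h)R}$ and small $\gamma$.

**Item 2.** Theorem 5(2), applied to the path of Lemma 10(iii), gives $D\ge c\sqrt R$.

Next, run a uniform path through the complete subtree of Lemma 10(iv), and continue it with the paths provided there. This path satisfies Theorem 5(1) with $n=\lfloor R/2\rfloor$ and $A\asymp(\Delta/m)^{L_R}\asymp R^\theta$. Thus $D\ge cR^{\theta/d}$. The upper bound is proved in Appendix B.4.

**Item 3.** For the lower bound, apply Lemma 4 to the complete subtree. For the upper bound, take $L=\lceil\log_\Delta R\rceil$ and $K=C(\Delta e^{-h})^L\asymp R^{1-h/\log\Delta}$. We have $Z_j(v)\le\Delta^j$ for $j\le L$, and (5) gives $Z_j(v)\le C\Delta^Lm^{j-L}$ for $j\ge L$. So Theorem 6 applies with small $\gamma$.

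**Items 4 and 5.** The lower bound is Theorem 8 for the complete subtree. For $h>\log\Delta$, Theorem 7 applies with $w\equiv1$ and $\epsilon=\min\{1,h-\log\Delta\}$.

It remains to prove the bound $C\sqrt{\log R}$. Take $\epsilon=1/\log R$ and define, from the leaves upward,
$$w(v)=\max\Big\{1,\ \frac{e^\epsilon}\Delta\sum_{u^-=v}w(u)\Big\}.$$
Then $w(v)$ is the maximum of $\sum_{u\in S}(e^\epsilon/\Delta)^{d_T(u,v)}$ over antichains $S$ in the subtree of $v$. By Kraft's inequality, members of $S$ within distance $C_1\log R$ of $v$ contribute at most $e^{C_1}$. By (5), the others contribute at most $CR\sum_{j>C_1\log R}(me^\epsilon/\Delta)^j$, which is at most $1$ for large $C_1$. Hence $w$ is bounded, and Theorem 7 applies. ∎

**Example.** Suppose each vertex has one child with probability $14/15$ and sixteen children otherwise. Then $m=2$ and $\theta=3/4$. In the hyperbolic plane, the distortion exponent is $3/4$ at $h=\log2$, but it tends to $3/8$ as $h\downarrow\log2$. Bounded distortion requires more than sixteen times the curvature $\kappa$ at which $h=\log 2$.

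## 5 Discussion

### 5.1 Related Work

**Hyperbolic representations.** The model and the closest curvature bounds are those of Rawal and Vishwanath (2026), who build on Sarkar (2011) and De Sa et al. (2018). Theorem 9 replaces the necessary condition $h\ge\log m$ for bounded distortion by the necessary and sufficient condition $h>\log\Delta$. The earlier constructions aim at distortion near $1$, which we do not address.

**Ultrametrics and boundaries.** An ultrametric space embeds bi-Lipschitzly in $\mathbb R^d$ exactly when its Assouad dimension is less than $d$ (Luukkainen and Movahedi-Lankarani, 1994; Luosto, 1996). Together with the boundary extensions of Bonk and Schramm (2000), this already locates the threshold $\log\Delta$ for embeddings with bounded additive error. It does not give the rates above. Shchur (2014) studies the growth of quasi-isometry constants on balls, with additive errors and stretched edges allowed.

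**Rare subtrees.** Fraser, Miao and Troscheit (2018) show that extreme branching governs the Assouad dimension of random fractals. Banaji, Rutar and Troscheit (2023) study the interpolation between mean and maximal branching on Galton–Watson trees, which occurs at logarithmic subtree depth. Appendix A uses standard estimates of this kind.

**Techniques.** A quadratic loss at forks underlies the Euclidean lower bounds of Bourgain (1986) and Matoušek (1999). Here that loss is weighed against volume growth. The count of unsteady times is Riesz's rising-sun argument. Nested cells with slack appear in Bădoiu et al. (2006) and de Berg, Onak and Sidiropoulos (2013). Lemma 11 opens gaps in Hilbert's curve, in the spirit of Osgood's curves.

### 5.2 Summary

Smooth targets on a random hierarchy admit readouts with polynomial Lipschitz loss exactly when $h\ge\log m$, and with constant loss exactly when $h>\log\Delta$. We have determined the order of the loss for every $h\ne\log m$. At $h=\log m$ we have determined the order for complete trees and the exponent for random ones. Whether the logarithmic factor in Theorem 9(2) can be removed remains open.

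## Appendix A. Probabilistic Foundations

Realize the infinite Galton–Watson tree inside the $\Delta$-ary tree of words, with an independent offspring variable at every word. Put
$$W_v=\lim_jZ_j(v)m^{-j},\qquad M_v=\sup_jZ_j(v)m^{-j}\ge1 .$$

We use two classical facts. First, $\mathbb EW_o=1$, and $W_o>0$ almost surely on survival (Kesten and Stigum, 1966). Second, for bounded offspring, $W_o$ has all exponential moments (Harris, 1948). Doob's inequality then gives $\mathbb Ee^{M_o}<\infty$.

**Lemma 10 (Typical and extreme growth).** Almost surely on survival:

(i) $Z_n\asymp m^n$.

(ii) $\sum_{u\preceq v}M_u^{1/\theta}\le C(1+|v|)$ for every $v$.

(iii) There is a random descending path from $o$ with $\sum_v\Pr[V_n=v]^2\le Cm^{-n}$ for all $n$.

(iv) Let $L_R=\lfloor\log_\Delta R\rfloor-C_1$, for a suitable integer $C_1$. For all large $R$, some vertex of depth $\lfloor R/2\rfloor$ has $\Delta^{L_R}$ descendants $L_R$ generations down. Moreover, the subtrees of these descendants all satisfy (iii) with one deterministic constant.

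*Proof.* Item (i) follows from $0<W_o<\infty$.

**Item (ii).** For every $L$, we have $M_o\le\max\{(\Delta/m)^L,\ m^{-L}\sum_{|u|=L}M_u\}$, with the sum over all words. Chernoff's bound gives $\Pr[M_o>C(\Delta/m)^L]\le e^{-\Delta^L}$. Since $(\Delta/m)^{1/\theta}=\Delta$, it follows that $\mathbb E\exp(cM_o^{1/\theta})<\infty$.

Fix a path of words $v_0,\dots,v_n$. For $i<n$, let $X_i=1+\sum M_u$, where $u$ ranges over the $\Delta-1$ children of the word $v_i$ other than $v_{i+1}$. Let $X_n=M_{v_n}$. These variables are independent, and $M_{v_i}\le X_i+M_{v_{i+1}}/m$.

Young's inequality gives $\sum_iM_{v_i}^{1/\theta}\le C\sum_iX_i^{1/\theta}$. For large $C'$, the right side exceeds $C'(n+1)$ with probability at most $(2\Delta)^{-n}$. Take a union bound over words and apply Borel–Cantelli.

**Item (iii).** Use the consistent laws $\Pr[V_n=v]=m^{-n}W_v/W_o$. The sum of $W_v^2-\mathbb EW_o^2$ over generation $n$ has variance at most $Cm^n$. By Chebyshev and Borel–Cantelli, it is eventually at most $m^n$. With (i), the sum of $W_v^2$ over generation $n$ is at most $Cm^n$, as required.

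**Item (iv).** Choose a constant for which (iii) holds with positive probability. Each vertex of depth $\lfloor R/2\rfloor$ independently has the required property with probability at least $e^{-C\Delta^{L_R}}$. For large $C_1$ this is at least $m^{-R/4}$. On the event $Z_{\lfloor R/2\rfloor}\ge m^{R/3}$, the failure probability is at most $\exp(-m^{R/12})$. Apply Borel–Cantelli and (i). ∎

## Appendix B. Embedding Constructions and Analysis

### B.1 A Weighted Layout

Give the vertices of an ordered finite tree masses $\mu(v)>0$. Define nested half-open intervals $I_v$ as follows: $I_v$ consists of a private piece of length $\mu(v)$, followed by the intervals of the children of $v$. Let $t_v$ be the midpoint of the private piece.

Suppose $I_u$ lies to the left of $I_v$, and let $v'$ be the child of $u\wedge v$ leading to $v$. Then
$$t_v-t_u\ge\tfrac12\max\{|I_u|,\ \mu(v')\}.\tag{6}$$

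**Lemma 11 (Folding).** Suppose $\sum\mu\le2^N\min\mu$, with $N\ge1$. There are points $x_v\in\mathbb R^d$ such that:

(a) $|x_v-x_{v^-}|\le C|I_{v^-}|^{1/d}$;

(b) $|x_u-x_v|\ge cN^{-1}|t_u-t_v|^{1/d}$;

(c) for any ball of radius $r\ge(\min\mu)^{1/d}$, the $t_v$ with $x_v$ in that ball are covered by $C$ intervals of length $Cr^d$.

*Proof.* Rescale so that $I_o=[0,1)$. We may assume that $N$ is large.

**Partitions.** We construct nested partitions of $[0,1)$. Cut a level-$n$ interval $J$ into $2^d$ equal parts. If a cut point lies in some $I_v$ of length at most $|J|/N$, move it to the left endpoint of the largest such $I_v$. The $I_v$ are nested or disjoint, so no cut point is now interior to an $I_v$ that short. Each part has length $2^{-d}|J|(1\pm2^d/N)$. Hence level-$n$ intervals have length $\asymp2^{-dn}$ for $n\le2N$.

**The map.** Hilbert's ordering of the dyadic subcubes of $[-1,1]^d$ is consistent between levels, and consecutive cubes touch (Butz, 1969). Match our intervals with the cubes in this order. Each $t$ then determines a point $P_0(t)=\sum_{n\ge1}2^{-n}e_n(t)$, with $e_n(t)\in\{\pm1\}^d$. Put
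$$\beta=\tfrac12(1-1/N),\qquad P(t)=\sum_{n\ge1}\beta^ne_n(t),\qquad x_v=P(t_v).$$

**Item (a).** Let $I=I_{v^-}$. It is covered by $C$ consecutive partition intervals of length $\asymp|I|$, so $\operatorname{diam}P_0(I)\le C|I|^{1/d}$.

Let $J$ be the deepest partition interval containing $I$. Its level $n$ is less than $2N$, and one of its cut points is interior to $I$. Thus $|I|>|J|/N$. For $s,t\in I$,
$$P(s)-P(t)=(2\beta)^n\big(P_0(s)-P_0(t)\big)+O(2^{-n}/N),$$
and $2^{-n}/N\le C|I|^{1/d}$.

**Item (b).** Suppose $t_u,t_v$ are first separated at level $n+1$. Since $|t_u-t_v|\ge2^{-N}$, we have $n<2N$. In some coordinate, their images differ by at least $2\beta^{n+1}\big(1-\frac\beta{1-\beta}\big)\ge c2^{-n}/N$. Also $|t_u-t_v|\le C2^{-dn}$.

**Item (c).** The level-$n$ intervals map into cubes of side $2\beta^n$ with disjoint interiors. For $r\le1$, take $2^{-n}\asymp r$. The case $r>1$ is trivial. ∎

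### B.2 Proof of Theorem 6

For a small constant $\eta>0$, define
$$w(v)=\sum_{j\ge0}Z_j(v)e^{-hj},\qquad \sigma(v)=\max\Big\{\frac{w(v)}K,\frac1{w(v)}\Big\},\qquad r(v)=\eta\,\sigma(v)^{1/(4k)}.$$
Then $1\le w\le CK$ and $\sigma\le C$. Prescribe $y_o=1$ and the lags $\ell_v=r(v^-)+r(v)\le\tau/2$. Write $\Lambda(v,u)$ for the total lag from $v$ down to $u$.

**The lags are affordable.** We claim that, for small $\eta$ and every $v$,
$$\sum_{u\succeq v}e^{-hd_T(u,v)+2d\Lambda(v,u)}\le CK.\tag{7}$$

Fix $j$ and put $q=|j-L|$. Give weight $e^{-hj}/K$ to each $u$ lying $j$ generations below $v$. The total weight is at most $e^{-\gamma q}$. Let $v=u_0,\dots,u_j=u$ be the path to $u$, and put $\bar t=\min\{t,j-t\}$. For $s>0$ there are two ways to have $\sigma(u_t)>s$.

- If $w(u_t)<1/s$, then $Z_{j-t}(u_t)\le e^{h(j-t)}/s$. By the bound on $Z_t(v)$, such $u$ have total weight at most $s^{-1}e^{-\gamma|t-L|}$.
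- The values $w(u_t)$, over distinct $u_t$, sum to at most $e^{ht}w(v)$. So at most $Ce^{ht}/s$ of them exceed $sK$. The corresponding $u$ have total weight at most $Cs^{-1}e^{-\gamma|j-t-L|}$.

Both bounds are at most $Cs^{-1}e^{\gamma q-\gamma\bar t}$.

Let $p(u)$ be the largest $\bar t$ for which $\sigma(u_t)>e^{-\gamma\bar t/2}$, or zero if there is none. The set $\{u:p(u)=p\}$ has weight at most
$$\min\{e^{-\gamma q},\ Ce^{\gamma q-\gamma p/2}\}\le Ce^{-\gamma(p+q)/8}.$$
On this set, at most $2p+2$ times have $\bar t\le p$, and the values $r(u_t)$ at the other times are bounded by geometric series. Hence $\Lambda(v,u)\le C\eta(1+p)$. Summing over $p$ and $j$ proves (7).

**A preliminary map.** Take $\mu(v)=y_v^d/(C_1K)$. By (7) and Cauchy–Schwarz,
$$\frac{w(v)y_v^d}{C_1K}\le|I_v|\le\frac C{C_1}\sigma(v)^{1/2}y_v^d.\tag{8}$$
Apply Lemma 11 with $N=C(R+\log K)$. For large $C_1$, part (a) and (8) give $|x_v-x_{v^-}|\le c_0y_v\sqrt{\ell_v}$. By Lemma 3(b), we may now move each point $(x_v,y_v)$ by $r(v)/2$, and every edge will still have length at most $\tau$.

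By (6) and Lemma 11(b), incomparable vertices satisfy $|x_u-x_v|\ge K^{-C}y_{u\wedge v}$. By Lemma 3(c), pairs with $d_T\ge C_2\log K$ stay at distance at least $\tau d_T/4$ after any such moves. It remains to separate the closer pairs.

**Packets.** Say that $v$ has *class* $i$ if $2^i\le w(v)<2^{i+1}$. Put $r_i=\eta2^{-i/(4k)}/12$, so that $3r_i\le r(v)/2$ in class $i$. For each $i$, partition hyperbolic space into the Voronoi cells of a maximal $r_i$-separated set.

Consider the class-$i$ vertices in one cell, whose center has height $y$. They are incomparable, because $2r_i<\tau/2$. By (6) and (8), the integers
$$n_v=\big\lfloor t_vK/(c2^iy^d)\big\rfloor$$
are distinct for small $c$. Also by (6), $1+|n_u-n_v|\ge c2^{-i}e^{hd_T(u,v)/4}$. Hence
$$d_T(u,v)\le C(1+i)\log(1+|n_u-n_v|).\tag{9}$$

Let $S=\lceil\sqrt K\rceil$, and group these vertices into *packets* according to $\lfloor n_v/S\rfloor$. By Lemma 11(c), a cell has at most $C(1+K2^{-i}/S)$ packets.

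**Placing the packets.** Put $D'=C_3K^{1/k}$ and $s_i=(1+i)S^{1/k}/D'$. Since $2^i\le CK$, we have $s_i\le r_i$ for large $C_3$. We assign disjoint balls to the packets. A class-$i$ packet receives a ball of radius $s_i$, centered within $r_i$ of its cell's center.

Choose the balls greedily, in decreasing order of class. For each $i'\ge i$, only $C(r_i/r_{i'})^k$ cells of class $i'$ can interfere. So the forbidden centers have volume at most
$$C\sum_{i'\ge i}\Big(\frac{r_i}{r_{i'}}\Big)^k\Big(1+\frac{K2^{-i'}}S\Big)s_{i'}^k\le\frac{Cr_i^k}{C_3^k}\sum_{2^{i'}\le CK}2^{i'/4}(1+i')^k\Big(\frac SK+2^{-i'}\Big)\le\frac{Cr_i^k}{C_3^k}.$$
For large $C_3$, an admissible center exists.

**Inside a packet.** There is a map $\zeta:\{0,\dots,S-1\}\to\mathbb R^k$ with
$$|\zeta|\le CS^{1/k},\qquad|\zeta(n)-\zeta(n')|\ge c\log(1+|n-n'|).$$
To construct it, deal the binary digits of $n$ cyclically into $k$ integers, and apply $z\mapsto\sum_{j\ge0}\lfloor z/2^j\rfloor$ to each. If the highest differing digit of $n,n'$ has position $p$, then some coordinate differs by at least $\lfloor p/k\rfloor+1$.

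Scale $\zeta(n_v\bmod S)$ by $c(1+i)/D'$. Send the result into the concentric half of the packet's ball by the exponential map, which does not contract distances. Each class-$i$ vertex has then moved by at most $3r_i$.

By (9), vertices in one packet are at distance at least $cd_T/D'$. Vertices in different packets are at distance at least $s_0/2\ge c(\log K)/D'$. This handles all pairs with $d_T<C_2\log K$. ∎

### B.3 Proof of Theorem 7

Let $\delta=c\sqrt\epsilon$ and $J=\lceil8\tau^{-1}\log(1/\delta)\rceil$. All other constants below are independent of $\delta$, and the constant in $\delta$ is chosen last. We may therefore take $J^2\delta$ as small as needed.

**Boxes.** We assign an axis-parallel box $Q_v\subset\mathbb R^d$ to each vertex. For $x\in Q_v$, let $\rho_v(x)$ be its distance to the boundary after $Q_v$ is rescaled to the unit cube. The *core* of $Q_v$ is $\{\rho_v\ge\delta^2\}$. Put
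$$\pi_v=\delta^2\rho_v^{-1/2},\qquad\Pi_v=\sum_{j=1}^{|v|}\pi_{v^j}.$$
Then $\pi_v\le\delta$ on the core, and the mean of $\pi_v$ over $Q_v$ is at most $C\delta^2$. We maintain three properties:

1. Children's boxes lie in the parent's core, have disjoint interiors, and have aspect ratio at most $B=Ae^{h+d}$.
2. $\int_{Q_v}e^{-d\Pi_v}\,dx=w(v)e^{-h|v|}$.
3. $\Pi_v$ oscillates by at most $1/2$ on $Q_v$.

These properties, even with oscillation $1$ in the third, imply
$$\operatorname{diam}Q_v\asymp e^{-\tau|v|+\Pi_v(x)}\qquad(x\in Q_v).\tag{10}$$

Start with a cube of volume $w(o)$. Given $Q_v$, the measure $e^{-d(\Pi_v+\pi_v)}dx$ gives the core mass at least $(1-C\delta^2)w(v)e^{-h|v|}\ge e^{-\epsilon}w(v)e^{-h|v|}$. By hypothesis, this suffices to cut slabs for the children, across the longest side, with the masses required by property 2.

Each slab has at least a fraction $e^{-h}/A$ of the mass, and the density varies by a factor at most $e^d$. Its relative width is therefore at least $1/B$, which gives property 1.

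For a child $u$, the oscillation of $\Pi_u$ is at most $1/2+\delta$, so (10) holds for $u$. Since $0\le\Pi_u-\Pi_{u^j}\le j\delta$ on $Q_u$,
$$ce^{-\tau j}\le\frac{\operatorname{diam}Q_u}{\operatorname{diam}Q_{u^j}}\le Ce^{-(\tau-\delta)j}.\tag{11}$$
On $\rho\ge\delta^2$, the derivative of $\delta^2\rho^{-1/2}$ has size at most $1/\delta$. So $\pi_{u^j}$ oscillates on $Q_u$ by at most $C\delta^{-1}e^{-\tau j/2}$. The terms with $j>J$ contribute at most $C\delta^3$ in total, and the others at most $J\delta$. This gives property 3.

**Heights.** With small constants $c_1,c_2$, put $\eta=c_2\delta$ and
$$y_v=\eta^{-1}e^{-\tau|v|+\Lambda_v},\qquad\Lambda_v=\sum_{j=1}^{|v|}\min\Big\{\min_{Q_v}\pi_{v^j},\ c_1\delta^2e^{\tau j/4}\Big\}.$$
Call the second entry of the minimum the *cap*. For $j>J$ the cap exceeds $\delta$, so it is inactive. The oscillation estimate then gives $|\Lambda_v-\Pi_v|\le2J\delta$ on $Q_v$. In particular, $\operatorname{diam}Q_v\asymp\eta y_v$.

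The term belonging to a fixed ancestor cannot decrease from parent to child. Hence $0\le\ell_v=\Lambda_v-\Lambda_{v^-}\le5J\delta$.

**Horizontal positions.** Put $\omega_j=e^{-\tau j/2}/4$ and $g_j=cje^{-\tau j}$, with $c$ chosen so that $\sum_jg_j/\omega_j\le1/2$. Consider the map of $[0,1]$ that fixes $[\omega_j,1-\omega_j]$, sends $0$ to $g_j$ and $1$ to $1-g_j$, and is linear on the two end intervals. Applying it in each rescaled coordinate defines $\Phi_{u,j}:Q_u\to Q_u$.

Let $z_v$ be the center of $Q_v$. Obtain $x_v$ from $z_v$ by applying $\Phi_{v^j,j}$ for $j=1,\dots,\min\{J,|v|\}$, in that order.

**Edges.** Let $j(v)$ be the last index whose map moves the current point, or $1$ if there is none. By (11), the $j$-th map moves the point by at most $Cj\operatorname{diam}Q_v$. Hence
$$|x_v-z_v|\le Cj(v)^2\eta y_v.\tag{12}$$

Let $v\ne o$ and $j=j(v)$. If the $j$-th map moves the point, then that point has $\rho_{v^j}\le\omega_j$. So, on $Q_v$,
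$$\rho_{v^j}\le\omega_j+Cj^2e^{-\tau j}\le Ce^{-\tau j/2}.$$
The last bound is trivial when $j=1$. Thus in every case $\pi_{v^j}\ge c\delta^2e^{\tau j/4}$ on $Q_v$.

For small $c_1$, the term of the ancestor $v^j$ therefore equals its cap both at $v$ and at each child of $v$. The caps increase geometrically. So every edge incident to $v$ has lag at least $c\delta^2e^{\tau j(v)/4}\ge c\delta^2j(v)^4$. With (12), this gives
$$|x_v-x_{v^-}|\le C\big(j(v)^2+j(v^-)^2\big)\eta y_v\le Cc_2y_v\sqrt{\ell_v}.$$
For small $c_2$, Lemma 3(b) shows that no edge is longer than $\tau$.

**Far pairs.** The center $z_u$ lies in the core of $Q_u$ and of each ancestor's box. Incomparable vertices therefore satisfy $|z_u-z_v|\ge c\delta^2\eta y_{u\wedge v}$. By Lemma 3(c) and (12), pairs with $d_T\ge C_1J$ are at distance at least $\tau d_T/4$.

**Near pairs.** Suppose $0<d_T(u,v)<C_1J$. If the depths differ, the log-heights differ by at least $\tau-5C_1J^2\delta\ge\tau/2\ge\delta d_T(u,v)$.

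If the depths agree, write $d_T(u,v)=2j+2$ and put $i=\min\{j,J\}$. After the first $i$ maps, the two points lie in the distinct boxes $Q_{u^i}$ and $Q_{v^i}$. The second point is at distance at least $c(i+1)\operatorname{diam}Q_v$ from the boundary of its box. For $i=0$ this holds because it is the center. For $i\ge1$ it follows from the choice of $g_i$ and (11).

Any remaining maps are common to both points. Together they multiply distances by at least $\prod_j(1-g_j/\omega_j)\ge1/2$. Hence $|x_u-x_v|\ge c\eta y_vd_T(u,v)$. Since $y_u\asymp y_v$ and $\eta d_T(u,v)\le1$, formula (1) gives distance at least $c\eta d_T(u,v)$.

The distortion is therefore at most $C/\eta\le C\epsilon^{-1/2}$. ∎

### B.4 The Upper Bound in Theorem 9(2)

Here $h=\log m$. We would like to give $v$ an interval of length $m^{-|v|}W_v$. Long runs of small values $W_v$ would then crowd the layout, so we pad them.

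**Padding.** Cut each generation, in planar order, into groups of $g=\lceil C\log R\rceil$ consecutive vertices and a remainder. Mark the first vertex of every full group in which all $W_v<1$. Let $\chi_v$ be the indicator that $v$ is marked.

Since $\mathbb EW_o=1$, we have $\Pr[W_o<1]<1$. So, given generations $0,\dots,n$, the marks in generation $n$ are independent and each has probability at most $1/R$.

Let $X_j(v)$ count the marked vertices $j$ generations below $v$. The conditional mean of $e^{X_j(v)}$ is at most $e^{2Z_j(v)/R}$. A union bound and Borel–Cantelli give, for large $R$ and all $|v|+j\le R$,
$$X_j(v)\le\min\{Z_j(v),\ 2Z_j(v)/R+CR\}.$$

Apply Lemma 11 with $N=CR$ and
$$\mu(v)=m^{-|v|}\big(R^{-1}+\chi_v+W_v\mathbf 1\{|v|=R\}\big).$$
Use the first bound on $X_j(v)$ for $j\le\log_mR$ and the second for larger $j$. This gives
$$W_v+\chi_v<m^{|v|}|I_v|=W_v+\sum_{j\le R-|v|}m^{-j}\Big(\frac{Z_j(v)}R+X_j(v)\Big)\le CM_v\log R.$$

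**Separating a generation.** The intervals of a full group in generation $n$ have total length more than $m^{-n}$. So an interval of length $m^{-n}$ contains at most $2g+1$ points $t_v$ of that generation. By Lemma 11(c), a ball of radius $3e^{-\tau n}$ contains at most $C\log R$ of the corresponding points $x_v$.

Move these points one at a time, each by at most $e^{-\tau n}$, avoiding the points already placed. By volume, we can make them $c(\log R)^{-1/d}e^{-\tau n}$-separated. By Lemma 11(a), the moved points satisfy
$$|x_v-x_{v^-}|\le C(M_{v^-}\log R)^{1/d}e^{-\tau|v|}.\tag{13}$$

**Heights.** By Lemma 10(ii), every descending path in $T_R$ has $\sum M_v^{2/d}\le CR^{2\alpha}$. Indeed, if $2/d\le1/\theta$, use $M_v\ge1$. Otherwise use $\sum M_v^{2/d}\le(\sum M_v^{1/\theta})^{2\theta/d}$.

Set
$$y_o=C_1R^\alpha(\log R)^{1/d},\qquad\ell_v=c_1R^{-2\alpha}M_{v^-}^{2/d}.$$
For small $c_1$, every path has total lag at most $\tau/2$. For large $C_1$, (13) and Lemma 3(b) show that no edge is longer than $\tau$.

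**Distances.** Vertices of different depths are at distance at least $\tau/2$. Distinct vertices of equal depth are at distance at least $cR^{-\alpha}(\log R)^{-2/d}$.

Before the points were moved, (6) and Lemma 11(b) gave $|x_u-x_v|\ge R^{-C}y_{u\wedge v}$ for incomparable vertices. Each move has hyperbolic length at most $1$. By Lemma 3(c), pairs with $d_T\ge C\log R$ are therefore at distance at least $\tau d_T/4$.

Together these bounds give distortion at most $CR^\alpha(\log R)^{1+2/d}$. ∎
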